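# Distributed linear programming under unbiased disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discontinuous saddle-point dynamics of Richert and Cortés solves linear programs over a network. It is not input-to-state stable, because a constant error in the data can place equilibria arbitrarily far away. We ask whether bias is the only obstruction, and show that it is. Suppose two executions start at the same point, and the difference of their disturbances has amplitude and running integral at most $\varepsilon$. Then they stay within $C\varepsilon$ of each other forever, where $C$ depends only on the constraint matrix. No smallness, compactness, nondegeneracy, or feasibility is assumed. Both the amplitude and the running integral are needed in this bound, although an anti-windup modification removes the amplitude. By duality, we also obtain convergence over graphs that are never connected, provided that link outages are shorter than a threshold determined by the constraint matrix alone.

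## I. Introduction

Agents that solve a linear program in real time often work with data that are wrong at every instant but right on average. Periodic demands, measurement ripple, and quantizers with error feedback all produce errors whose running integral stays bounded. Such errors have infinite energy. They may also be large enough that the program seen by the agents is infeasible at all times. This paper studies whether their effect can accumulate in the distributed saddle-point dynamics of Richert and Cortés [1]. Accumulation is plausible, since the dynamics has no restoring force along its solution set and its projection can turn an oscillation into a drift.

*Literature review.* The work [1] proves that its dynamics is integral input-to-state stable (iISS) when the primal-dual solution set is compact. It also uses constant errors in the data to show that no dynamics for linear programming is input-to-state stable (ISS). Neither result covers persistent errors that cancel over time. Later disturbance bounds for saddle-point dynamics assume strong convexity [2] or a unique saddle point [3]. For polyhedral problems, [4] proves exponential convergence of a related flow, with constants that depend on the problem and on the initial state. The nonexpansiveness of projected saddle-point dynamics, see [5], gives a uniform bound, but in terms of the integral of the *norm* of the disturbance.

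Bounds in terms of the norm of the *integral*, valid for all time, are known for three classes of systems:

- normal reflection in a polyhedron without drift [6];
- subgradient flows of convex functions with finitely many affine pieces, when one of the two trajectories is undisturbed [7];
- stable linear systems without periodic orbits [8].

They fail for general convex gradient flows [8]. These works are the closest to ours. The dynamics of [1] combines a system of the first class with one of the third, and we show that the combination does not inherit their bound. Related boundedness and finite-variation results for products of finitely many affine or linear maps appear in [9], [10].

Regarding communication, [1] treats outages that alternate with fully connected periods, whose required length depends on the problem and on the initial state. It reports that simulations on graphs that are only jointly connected did not show robustness. The results on delays in [11] use strong convexity, and the event-triggered design in [12] first regularizes the program.

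*Statement of contributions.* Our main result, Theorem IV.1, bounds the distance between any two trajectories, for all time, in terms of the amplitude and the running integral of the difference of their disturbances. The gain is independent of the cost and of the right-hand side, and the bound is tight up to a factor depending on the constraint matrix. As a consequence, a periodic disturbance of any size leaves the state bounded exactly when the averaged program is solvable. Our second contribution is a bound without the amplitude for an anti-windup version of the dynamics. Its proof also extends the theorem of [7] to two disturbed trajectories. Our third contribution is a pair of conditions for convergence under link failures that involve only the constraint matrix and the timing of the outages.

We borrow two tools. One is the bound on scaled pseudoinverses of Stewart and Todd [13], [14]. The other is a maximum of quadratic functions that comes from Graf's work on $N$-body scattering [15], [16].

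*Organization.* Section II collects notation and these tools, and Section III states the problem. Sections IV and V treat disturbances and link failures, respectively. Section VI concludes.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|u\|_S$ for the distance from $u$ to a set $S$, and $\Pi_X$ for the orthogonal projection onto a subspace $X$. The columns of $A\in\mathbb R^{m\times n}$ are $a_1,\dots,a_n$, and $\mathbf e_i$ is the $i$th unit vector. We use repeatedly that two absolutely continuous functions have the same derivative almost everywhere on the set where they coincide.

### B. Two geometric facts

The first fact is a form of the bound in [13], [14].

**Lemma II.1 (Scaled row space).** *There is $\chi>0$, depending only on $A$, such that $\|\Theta A^Tz\|\le\chi\|A\Theta A^Tz\|$ for all $z\in\mathbb R^m$ and all nonnegative diagonal matrices $\Theta$. In particular, $\|x\|_{\ker A}\le\chi\|Ax\|$ for all $x$.*

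*Proof.* The vector $\Theta A^Tz$ lies in the closed cone of vectors $v$ such that each $v_i$ is a nonnegative multiple of $\operatorname{sign}(a_i^Tz)$. If $Av=0$ for such a $v$, then $\sum_i|a_i^Tz||v_i|=z^TAv=0$, so $v=0$. Hence $\|Av\|$ has a positive minimum over the unit vectors of the cone. Only finitely many cones arise, which proves the first claim. The second follows with $\Theta=I$. ∎

For the second fact, fix a subspace $X_0\subseteq\mathbb R^d$ and a finite set $\mathcal N\subset\mathbb R^d$. Let $\mathcal F$ consist of $X_0$ and its intersections with any number of the subspaces $\nu^\perp$, $\nu\in\mathcal N$. The following construction is adapted from [15], [16].

**Lemma II.2 (Zero-or-large alternative).** *For each $\Lambda\ge1$ there are numbers $\varrho_X\ge\Lambda$, $X\in\mathcal F$, with the following property. Let $\varepsilon>0$ and $y\in\mathbb R^d$, and let $X$ maximize*
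$$\|\Pi_Xy\|^2+\varepsilon^2\varrho_X^2$$
*over $\mathcal F$. Then $g=\Pi_Xy$ satisfies, for each $\nu\in\mathcal N$, either $\nu^Tg=0$ or $|\nu^Tg|>\Lambda\varepsilon\varrho_X$.*

*Proof.* Let $\gamma>0$ be a lower bound for the nonzero numbers among $\|\Pi_X\nu\|$, $X\in\mathcal F$, $\nu\in\mathcal N$. Choose $\theta\ge\Lambda$ with $\gamma^2(\theta^2-1)>\Lambda^2$, and set $\varrho_X=\theta^{1+\dim X_0-\dim X}$.

If $\nu^Tg\ne0$, then $\Pi_X\nu\ne0$, and $Y=X\cap\nu^\perp$ is the orthogonal complement of $\Pi_X\nu$ in $X$. Since $X$ is a maximizer,
$$\frac{(\nu^Tg)^2}{\|\Pi_X\nu\|^2}=\|\Pi_Xy\|^2-\|\Pi_Yy\|^2\ge(\theta^2-1)\varepsilon^2\varrho_X^2 .$$
The choice of $\theta$ gives the claim. ∎

## III. Problem statement

Consider the linear program and its dual,
$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{-b^Tz: A^Tz+c\ge0\}.\tag{1}$$
Let $S$ be the primal-dual solution set, which may be empty. With $f(x,z)=-c-A^T(z+Ax-b)$, the disturbed dynamics of [1] is
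$$\dot x_i=\begin{cases}f_i(x,z)+(w_x)_i,&x_i>0,\\ \max\{0,f_i(x,z)+(w_x)_i\},&x_i=0,\end{cases}\qquad \dot z=Ax-b+w_z.\tag{2}$$
The disturbance $w=(w_x,w_z)$ is measurable and locally bounded. A trajectory is a locally absolutely continuous curve $u=(x,z)$, with $x\ge0$, that satisfies (2) almost everywhere. Equivalently,
$$\dot u=-Mu+(A^Tb-c,\,-b)+(\mu,0)+w,\qquad M=\begin{bmatrix}A^TA&A^T\\-A&0\end{bmatrix},$$
where $\mu\ge0$ and $\mu_ix_i=0$. This is a maximal monotone inclusion, so trajectories exist and are unique [17].

A constant disturbance $\bar w$ amounts to replacing $(b,c)$ by $(b-\bar w_z,\ c-\bar w_x-A^T\bar w_z)$. Denote the resulting solution set by $S(\bar w)$. Its points are equilibria. If it is nonempty, every trajectory under $\bar w$ converges to one of them [1, Corollary IV.5].

Let $u,u'$ be trajectories under $w,w'$, and put $\delta=(\xi,\zeta)=u-u'$, $\omega=w-w'$, and $\eta=\mu'-\mu$. Since $\eta_i\xi_i=\mu_i'x_i+\mu_ix_i'$, we obtain the *incremental system*
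$$\dot\xi=-A^T(\zeta+A\xi)-\eta+\omega_x,\qquad \dot\zeta=A\xi+\omega_z,\qquad \eta_i\xi_i\ge0\ \text{ for all } i.\tag{3}$$
Its dissipation is $D=\|A\xi\|^2+\eta^T\xi\ge0$, and $\delta^T\dot\delta=-D+\delta^T\omega$. This gives the known estimate
$$\|\delta(t)\|\le\|\delta(s)\|+\int_s^t\|\omega\|,\qquad s\le t.\tag{4}$$

**Definition III.1 (Unbiased signal).** Let
$$\|\omega\|_\infty=\operatorname*{ess\,sup}_t\|\omega(t)\|,\qquad \|\omega\|_{\rm cum}=\sup_t\Big\|\int_0^t\omega\Big\|,\qquad \|\omega\|_\star=\max\{\|\omega\|_\infty,\|\omega\|_{\rm cum}\}.$$
We call $\omega$ *unbiased* if $\|\omega\|_\star<\infty$.

Our question is whether $\|\omega\|_\star$ can replace the integral in (4), with a gain that depends only on $A$. A convergence rate cannot supply such a gain. For instance, when minimizing $\gamma x_1$ subject to $x_1+x_2=1$ and $x\ge0$, the state crosses the feasible segment at a speed proportional to $\gamma$, which may be arbitrarily small.

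## IV. Robustness against unbiased disturbances

This section answers the question and then examines the role of the amplitude.

**Theorem IV.1 (Uniform incremental bound).** *For every $A$ there is a constant $C$ such that, for all $b$ and $c$, any trajectories $u,u'$ of (2) under disturbances $w,w'$ satisfy*
$$\|u(t)-u'(t)\|\le\|u(0)-u'(0)\|+C\|w-w'\|_\star\qquad\text{for all }t\ge0.$$

### A. Unbiased disturbances do not accumulate

We prove the following statement about (3), which is used again in Section V.

**Proposition IV.2 (Bound for the incremental system).** *There is $C$, depending only on $A$, with the following property. If an absolutely continuous $\delta$ satisfies (3) on $[0,T]$, with $\delta(0)=0$ and $\|\omega\|_\star\le\varepsilon$, then $\|\delta\|\le C\varepsilon$ on $[0,T]$.*

Theorem IV.1 follows by introducing the trajectory that starts at $u(0)$ under $w'$. It is compared with $u$ by Proposition IV.2 and with $u'$ by (4).

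For the rest of this subsection, assume the hypotheses of the proposition with $\varepsilon>0$, and extend all signals by zero to negative times. The constants $k_1,\dots,k_4$ depend only on $A$. Define
$$W(t)=\int_0^t\omega,\qquad y=\delta-W,\qquad\text{so that}\quad \dot y=-M\delta-(\eta,0).$$
For a fixed time $t$, write
$$\langle\phi\rangle=\int_0^\infty e^{-\tau}\phi(t-\tau)\,d\tau,\qquad \sigma=\varepsilon+\langle D\rangle^{1/2}.$$

The dissipation does not control $\dot\delta$, because the force $A^T\zeta$ can be large while $D$ vanishes. The next result shows that it does control displacements.

**Lemma IV.3 (Dissipation controls motion).** *For every $t\in[0,T]$ and $\tau\ge0$,*
$$\|\delta(t)-\delta(t-\tau)\|\le k_1e^{3\tau/4}\big(\sigma+\|A\xi(t)\|\big),\tag{5}$$
$$\|y(t)\|^2+2\langle D\rangle\le\langle\|y\|^2\rangle+k_2\varepsilon\big(\sigma+\|A\xi(t)\|\big).\tag{6}$$

*Proof.* Put $\ell=\tau+1$, $I=[t-\ell,t]$, and $h=e^{\ell/2}\sigma$. Then $\int_ID\le h^2$ and $\varepsilon\le h$. By the Cauchy–Schwarz inequality,
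$$\|\zeta(s)-\zeta(t)\|\le\sqrt\ell\,h+2\varepsilon\le3\sqrt\ell\,h,\qquad s\in I.\tag{7}$$
Let $\beta=A^T\zeta(t)$. On $I$ we have $\dot\xi=-\beta-\eta+r$, where
$$r=-A^T(\zeta-\zeta(t)+A\xi)+\omega_x,\qquad \int_I\|r\|\le(4\|A\|+1)\ell^2h.$$

Define $\tilde\xi_i=\operatorname{sign}(\xi_i)\max\{0,|\xi_i|-h\}$, so that $\|\tilde\xi-\xi\|\le\sqrt n\,h$. Almost everywhere, the derivative of $\tilde\xi_i$ equals $\dot\xi_i$ where $|\xi_i|>h$, and zero elsewhere. Where $|\xi_i|>h$ we also have $|\eta_i|\le\eta_i\xi_i/h$. Thus $\eta$ contributes at most $h^{-1}\int_ID\le h$ to the norm of any increment of $\tilde\xi$ over $I$. Integration gives, for $s\in I$,
$$\xi(t)-\xi(s)=-\Theta(s)\beta+R(s),\qquad \|R(s)\|\le(4\|A\|+2+2\sqrt n)\ell^2h.\tag{8}$$
Here $\Theta(s)$ is diagonal, and $\Theta_{ii}(s)$ is the measure of the set of times in $[s,t]$ at which $|\xi_i|>h$.

Choose $s_0\in[t-\ell,t-\tau]$ with $\|A\xi(s_0)\|\le h$. Since $0\le\Theta(t-\tau)\le\Theta(s_0)$ entrywise, Lemma II.1 and (8) yield
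$$\|\Theta(t-\tau)\beta\|\le\|\Theta(s_0)\beta\|\le\chi\big(\|A\xi(t)\|+h+\|A\|\|R(s_0)\|\big).$$
Together with (7) and (8), this proves (5), because $\ell^2e^{\ell/2}$ is bounded by a constant times $e^{3\tau/4}$.

To prove (6), note that $\frac{d}{ds}\|y\|^2=-2D-2W^T\dot y$. Integration by parts gives $\langle\dot\phi\rangle=\phi(t)-\langle\phi\rangle$. We apply this to $\phi=\|y\|^2$ and to $\phi=W^T(y-y(t))$, and get
$$\|y(t)\|^2-\langle\|y\|^2\rangle+2\langle D\rangle=2\big\langle(W+\omega)^T(y-y(t))\big\rangle\le4\varepsilon\big\langle\|y-y(t)\|\big\rangle.$$
By (5), the last average is at most $2\varepsilon+4k_1(\sigma+\|A\xi(t)\|)$. Hence (6) holds with $k_2=8+16k_1$. ∎

*Proof of Proposition IV.2.* We construct a function $V$ that need not be monotone, but cannot increase at times when it equals its running maximum.

Apply Lemma II.2 with
$$X_0=\ker A\times\mathbb R^m,\qquad \mathcal N=\{(\mathbf e_i,0),\ (0,a_i): 1\le i\le n\},$$
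and with a number $\Lambda\ge1$ that is fixed in Steps 1 and 3. Define
$$V_\circ=\|y\|^2-2k_2\varepsilon\|A\xi\|,\qquad V_X=\|\Pi_Xy\|^2+\varepsilon^2\varrho_X^2,\qquad V=\max\Big\{V_\circ,\ \max_{X\in\mathcal F}V_X\Big\}.$$
These are absolutely continuous functions of time. Call $t$ a *record time* if $V(s)\le V(t)$ for all $s\le t$.

At a record time, $\|y(s)\|^2\le V(t)+2k_2\varepsilon\|A\xi(s)\|$ for all $s\le t$. Since $\langle\|A\xi\|\rangle\le\sigma$, inequality (6) gives
$$\|y(t)\|^2+2\langle D\rangle\le V(t)+3k_2\varepsilon\sigma+k_2\varepsilon\|A\xi(t)\|.$$
We have $\sigma^2\le2\varepsilon^2+2\langle D\rangle$ and $3k_2\varepsilon\sigma\le\frac12\sigma^2+5k_2^2\varepsilon^2$. With $k_3=2+5k_2^2$, it follows that
$$\|y(t)\|^2+\tfrac12\sigma^2\le V(t)+k_3\varepsilon^2+k_2\varepsilon\|A\xi(t)\|.\tag{9}$$

*Step 1: $V_\circ$ does not attain the maximum at a record time.* If $V(t)=V_\circ(t)$, then (9) gives $\|A\xi(t)\|\le k_3\varepsilon/k_2$. By Lemma II.1,
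$$\|y(t)\|_{X_0}\le(1+\chi k_3/k_2)\varepsilon.$$
We require $\Lambda>1+\chi k_3/k_2$. Then $V_{X_0}(t)>\|y(t)\|^2\ge V_\circ(t)$, a contradiction.

*Step 2: the state is nearly constant before a record time.* Let $t$ be a record time. By Step 1, $V(t)=V_X(t)$ for some $X\in\mathcal F$. Put
$$\rho=\varepsilon\varrho_X\ge\varepsilon,\qquad g=(g_x,g_z)=\Pi_Xy(t).$$
Since $Ag_x=0$, we have $\|A\xi(t)\|\le\|A\|\|\delta(t)-g\|$. The inequality $V_\circ(t)\le V_X(t)$ reads $\|y(t)-g\|^2\le\rho^2+2k_2\varepsilon\|A\xi(t)\|$. Therefore
$$\|\delta(t)-g\|^2\le4\rho^2+4k_2\|A\|\rho\,\|\delta(t)-g\|,$$
and so
$$\|\delta(t)-g\|\le(2+4k_2\|A\|)\rho.\tag{10}$$
Thus $\|A\xi(t)\|$ is at most a constant times $\rho$. Because $V(t)\le\|y(t)\|^2+\rho^2$, inequality (9) shows the same for $\sigma$. Now (5) and (10) give
$$\|\delta(s)-g\|\le k_4\rho\qquad\text{for all }s\in[t-1,t].\tag{11}$$
The only property of $\varrho_X$ used in these estimates is $\varrho_X\ge1$, so $k_4$ is independent of $\Lambda$.

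*Step 3: $\dot V\le0$ at almost every record time.* We also require
$$\Lambda>(2+\|A\|+\|A\|^2)k_4+1.$$
At almost every record time, with the notation of Step 2 and using $Ag_x=0$,
$$\tfrac12\dot V=g^T\dot y=-\sum_i(g_x)_i\,\eta_i(t)+\sum_i(a_i^Tg_z)\,\xi_i(t).\tag{12}$$

If $(g_x)_i\ne0$, then $|(g_x)_i|>\Lambda\rho$ by Lemma II.2. By (11), $\xi_i(t)$ is nonzero and has the sign of $(g_x)_i$. Hence $(g_x)_i\eta_i(t)\ge0$.

Next suppose $a_i^Tg_z>0$, so that $a_i^Tg_z>\Lambda\rho$. By (3) and (11), almost everywhere on $[t-1,t]$,
$$\dot\xi_i+\eta_i=-a_i^Tg_z-a_i^T\big(\zeta-g_z+A(\xi-g_x)\big)+(\omega_x)_i<-2k_4\rho.$$
Wherever $\xi_i>0$ we have $\eta_i\ge0$, and thus $\dot\xi_i<-2k_4\rho$. If $\xi_i(t)$ were positive, then $\xi_i$ would be positive on all of $[t-1,t]$, and $\xi_i(t-1)-\xi_i(t)>2k_4\rho$. This contradicts (11), so $\xi_i(t)\le0$. The case $a_i^Tg_z<0$ is symmetric. The right-hand side of (12) is therefore nonpositive.

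*Step 4: conclusion.* The running maximum of $V$ is absolutely continuous. It is locally constant away from record times, and its derivative equals $\dot V$ at almost every record time. By Step 3 it is constant, so
$$V_\circ(t)\le V(t)\le V(0)=\varepsilon^2\varrho_{\max}^2,\qquad \varrho_{\max}=\max_{X\in\mathcal F}\varrho_X.$$
The computation leading to (10), with $g=0$ and $\rho=\varepsilon\varrho_{\max}$, gives $\|\delta(t)\|\le(2+4k_2\|A\|)\varrho_{\max}\varepsilon$. ∎

**Remark IV.4 (Separable convex costs).** The cost and the sign constraints enter the proof only through $\eta_i\xi_i\ge0$. Proposition IV.2 therefore applies, with the same constant, to the dynamics
$$\dot x_i\in-\partial\varphi_i(x_i)-a_i^T(z+Ax-b)+(w_x)_i,\qquad \dot z=Ax-b+w_z,$$
for arbitrary closed proper convex functions $\varphi_i$. This includes the exact-penalty dynamics of [1], for every value of the penalty parameter. •

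We next record the consequences for a single trajectory.

**Corollary IV.5 (Boundedness and convergence).** *Let $u$ be a trajectory of (2) under $w$, and let $\bar w$ be constant.*

1. *If $w-\bar w$ is unbiased, then $u$ is bounded if and only if $S(\bar w)\ne\emptyset$. In that case, some $u_*\in S(\bar w)$ satisfies*
$$\limsup_{t\to\infty}\|u(t)-u_*\|\le C\|w-\bar w\|_\star.$$
2. *Suppose $S(\bar w)\ne\emptyset$ and $w=\bar w+w^1+w^2$, with locally bounded summands. If $w^1(t)\to0$, the limit of $\int_0^tw^1$ exists, and $\int_0^\infty\|w^2\|<\infty$, then $u$ converges to a point of $S(\bar w)$.*

*Proof.* Let $\bar u$ be the trajectory from $u(0)$ under $\bar w$. Theorem IV.1 gives $\|u-\bar u\|\le C\|w-\bar w\|_\star$. If $S(\bar w)\ne\emptyset$, take $u_*=\lim\bar u(t)$.

Conversely, if $u$ is bounded, then so is $\bar u$. With $(\tilde b,\tilde c)$ the perturbed data, the components of $\bar u$ satisfy $\dot z=Ax-\tilde b$ and $\dot x\ge-\tilde c-A^T(z+\dot z)$. Averaging over $[0,T]$ shows that every limit point of the time averages of $\bar u$ is primal and dual feasible. By duality, $S(\bar w)\ne\emptyset$.

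For the second claim, restart $\bar u$ from $u(t_0)$ at time $t_0$. By Theorem IV.1 and (4), $\sup_{t\ge t_0}\|u(t)-\bar u(t)\|$ tends to zero as $t_0\to\infty$. Each restarted trajectory converges to a point of the closed set $S(\bar w)$. Hence $u(t)$ is Cauchy, and its limit lies in $S(\bar w)$. ∎

The first claim covers every bounded periodic disturbance, with $\bar w$ its mean. The second extends [1, Corollary V.10], which requires $w^1=0$ and a compact solution set. If $S$ is nonempty and compact, the undisturbed dynamics has a $\mathcal{KL}$ bound $\beta$ by [1, Theorem V.9]. Theorem IV.1 then gives
$$\|u(t)\|_S\le\beta(\|u(0)\|_S,t)+C\|w\|_\star.$$
This is the ISS estimate that [1, Theorem V.4] rules out when $\|w\|_\infty$ takes the place of $\|w\|_\star$.

### B. Both the amplitude and the running integral are needed

For $\alpha,\varepsilon>0$, let $\Gamma(\alpha,\varepsilon)$ be the supremum of $\|u(t)-u(0)\|$ over all solvable programs with matrix $A$, all $u(0)\in S$, all $t\ge0$, and all $w$ with $\|w\|_\infty\le\alpha$ and $\|w\|_{\rm cum}\le\varepsilon$.

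**Proposition IV.6 (Tightness).** *For every nonzero column $a_j$ of $A$,*
$$\max\{\alpha/\|a_j\|,\ \varepsilon\}\le\Gamma(\alpha,\varepsilon)\le C\max\{\alpha,\varepsilon\}.$$

*Proof.* The upper bound follows from Theorem IV.1. For the lower bounds, take $b=0$ and $c\ge0$, so that $u(0)=0\in S$.

First let $c_i=\|A\|\varepsilon$ for all $i$, and $w_x=0$. Let $w_z$ be a constant vector of norm $\alpha$ on $[0,\varepsilon/\alpha]$, and zero afterwards. Then $x\equiv0$, and $\|z\|$ reaches $\varepsilon$.

Next fix $0<R<\alpha/\|a_j\|$. Take $c_j=0$ and $c_i>(\|A\|+\|A\|^2)R$ for $i\ne j$. Let $(w_x)_j$ alternate between $\alpha$ and $-\alpha$ on intervals of length $\varepsilon/\alpha$, and let the other components of $w$ vanish. Suppose $\|u(t)\|\le R$ for all $t$. Then $x_i\equiv0$ for $i\neq j$, and $z(t)=a_j\int_0^tx_j$. On each interval where the disturbance is positive,
$$\dot x_j\ge(\alpha-\|a_j\|R)-\|a_j\|^2x_j.$$
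Since $x_j\ge0$, each such interval adds at least a fixed positive amount to $\int x_j$. Thus $z$ is unbounded, a contradiction. ∎

In particular, if $A\ne0$, Theorem IV.1 fails with $\|\cdot\|_{\rm cum}$ in place of $\|\cdot\|_\star$. It fails for each fixed $(b,c)$, because adding a common constant to $w$ and $w'$ produces any other data.

### C. An anti-windup dynamics removes the amplitude

The amplitude appears because the projection discards the negative part of an oscillation. We now let each agent store that part and release it gradually, as in the anti-windup approximation of projected systems [18]:
$$x=\max\{0,v\},\qquad \dot v=f(x,z)+w_x-\kappa(v-x),\qquad \dot z=Ax-b+w_z.\tag{13}$$
The agents exchange the same variables as in (2). When $w=0$, the equilibria are the points with $(x,z)\in S$ and $v=x-(c+A^Tz)/\kappa$.

The analysis rests on a general result. A map $G$ is *cocoercive* if there is $\gamma>0$ such that $(G(u)-G(u'))^T(u-u')\ge\gamma\|G(u)-G(u')\|^2$ for all $u,u'$.

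**Proposition IV.7 (Piecewise affine flows).** *Let $G:\mathbb R^d\to\mathbb R^d$ be cocoercive and piecewise affine, with Jacobians $M_1,\dots,M_N$ on its full-dimensional pieces. Let $\varphi$ be a maximum of finitely many affine functions. Any two solutions of $\dot u\in-G(u)-\partial\varphi(u)+w$ satisfy*
$$\|u(t)-u'(t)\|\le\|u(0)-u'(0)\|+C_G\|w-w'\|_{\rm cum},$$
*where $C_G$ depends only on the matrices $M_j$, on $\gamma$, and on the slopes of $\varphi$.*

*Proof.* Define $\delta$, $W$, and $y$ as before, and let $\varepsilon>0$ bound $\|W\|$. Integration along a segment shows that $G(u)-G(u')$ is a convex combination of the vectors $M_j\delta$. An element of $\partial\varphi(u)-\partial\varphi(u')$ is a convex combination of differences between a slope active at $u$ and a slope active at $u'$. Each such difference has nonnegative inner product with $\delta$.

Let $\mathcal N$ consist of the rows of all the $M_j$ and the normalized nonzero differences of slopes. Apply Lemma II.2 with $X_0=\mathbb R^d$ and $\Lambda=2(1+\gamma^{-1}+\max_j\|M_j\|)$, and put $V=\max_XV_X$. For a maximizer $X$, let $g=\Pi_Xy$ and $\rho=\varepsilon\varrho_X$. Comparison with $X_0$ gives $\|y-g\|\le\rho$, so $\|\delta-g\|\le2\rho$.

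If a normalized difference of slopes $\nu$ has $\nu^T\delta\ge0$, then $\nu^Tg\ge-2\rho$. Lemma II.2 then forces $\nu^Tg\ge0$.

Each $M_j$ satisfies $h^TM_jh\ge\gamma\|M_jh\|^2$ for all $h$. If $M_jg=0$, then $M_j^Tg=0$ because $M_j+M_j^T$ is positive semidefinite, and so $g^TM_j\delta=0$. Otherwise $\|M_jg\|>\Lambda\rho$. Then $\gamma\|M_j\delta\|\ge2\rho$, and
$$g^TM_j\delta\ge\gamma\|M_j\delta\|^2-2\rho\|M_j\delta\|\ge0.$$

Thus $\dot V=2g^T\dot y\le0$ almost everywhere. It follows that $\|y(t)\|^2\le V(0)\le\|\delta(0)\|^2+\varepsilon^2\varrho_{\max}^2$, and we may take $C_G=1+\varrho_{\max}$. ∎

For $G=0$, this extends the bound of [7] to two disturbed trajectories, the property that [8] calls bounded sensitivity in the strong sense.

**Theorem IV.8 (Amplitude-free bound).** *Let $\kappa>\max\{1,\|A\|^2/2\}$. If $w=0$ and $S\ne\emptyset$, then $(x,z)$ converges to a point of $S$ along every trajectory of (13). For all $b$ and $c$, two trajectories of (13) with the same initial state stay within $C_\kappa\|w-w'\|_{\rm cum}$ of each other, where $C_\kappa$ depends only on $A$ and $\kappa$.*

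*Proof.* Put $p=v+A^Tz/\kappa$ and $\lambda=1-1/\kappa$. In the coordinates $(p,z)$, the disturbance is a fixed linear function of $w$, and the vector field is $-G$, where
$$G(p,z)=\big(c+\kappa(p-x)+\lambda A^T(Ax-b),\ b-Ax\big),\qquad x=\max\{0,p-A^Tz/\kappa\}.$$
This map is piecewise affine, and its Jacobians do not involve $b$ or $c$.

Let $\Delta$ denote differences between two points, and put $r=\Delta p-\Delta x$. Then $\kappa r^T\Delta x-\Delta z^TA\Delta x=\kappa\,\Delta x^T(\Delta v-\Delta x)\ge0$. Hence
$$\Delta G^T(\Delta p,\Delta z)\ge\kappa\|r\|^2+\lambda(A\Delta x)^T(A\Delta x+Ar)\ge\Big(\kappa-\frac{\|A\|^2}2\Big)\|r\|^2+\frac\lambda2\|A\Delta x\|^2.$$
Since $\Delta G$ is a linear function of $(r,A\Delta x)$, the map $G$ is cocoercive, and Proposition IV.7 gives the bound.

If $w=0$, the squared distance to each zero of $G$ decreases at a rate of at least $2\gamma\|G\|^2$. When $S\neq\emptyset$, the trajectory is therefore bounded and has a zero of $G$ as a limit point. It converges to that point, because its distance to it is nonincreasing. ∎

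## V. Robustness against link failures

We return to the original dynamics (2). The adjoint of the incremental system has the same form as the system itself. This turns Proposition IV.2 into a bound on the length of trajectories, which in turn controls the error caused by outdated information.

**Proposition V.1 (Length of trajectories).** *There is $C'$, depending only on $A$, such that whenever $S\ne\emptyset$, every trajectory of (2) satisfies*
$$\int_0^T\|\dot u\|\le C'\Big(\|u(0)\|_S+\int_0^T\|w\|\Big)\qquad\text{for all }T\ge0.$$

*Proof.* Let $B$ be the quantity in parentheses, and let $u_*$ be the point of $S$ nearest to $u(0)$. Then $\delta=u-u_*$ satisfies (3) with $\omega=w$ and with $\eta$ bounded on $[0,T]$. By (4), $\|\delta\|\le B$.

Define the filtered state $\bar u$ by $\dot{\bar u}=u-\bar u$ and $\bar u(0)=u(0)$, and put $r=u-\bar u$. Then $r(0)=0$, $r+\dot r=\dot u$, and $\|r\|\le2B$.

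*Step 1: the integral of $\|r\|$.* Let $q$ solve $q-\dot q=r/\|r\|$ with $q(T)=0$, where $0/0=0$. Then $\|q\|\le1$ and $\|\dot q\|\le2$. Two integrations by parts give
$$\int_0^T\|r\|=\int_0^Tq^T\dot\delta=-q(0)^T\delta(0)-\int_0^T\dot q^T\delta.\tag{14}$$

For $\lambda>0$, let $H(t)$ be diagonal with $H_{ii}=|\eta_i|/(|\xi_i|+\lambda|\eta_i|)$. Then $0\le H_{ii}\le1/\lambda$ and $\eta=H(\xi+\lambda\eta)$. Let $p=(p_x,p_z)$ solve
$$\dot p=M^Tp+(Hp_x,0)+\dot q,\qquad p(T)=0.$$
The curve $s\mapsto(p_x,-p_z)(T-s)$ starts at zero and satisfies (3), with $(Hp_x)(T-s)$ in the role of $\eta$. Its input has amplitude at most $2$ and running integral at most $1$. Proposition IV.2 gives $\|p\|\le2C$. Integrating the derivative of $\frac12\|p\|^2$ then gives $\int_0^Tp_x^THp_x\le4CT$.

Moreover,
$$\frac{d}{dt}\,p^T\delta=\dot q^T\delta+p^Tw-\lambda\,p_x^TH\eta.$$
By the Cauchy–Schwarz inequality, the integral of the last term is at most $(4CT\lambda\int_0^T\|\eta\|^2)^{1/2}$ in absolute value. Integrating and letting $\lambda\to0$, we obtain $-\int_0^T\dot q^T\delta\le2CB$. By (14),
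$$\int_0^T\|r\|\le(1+2C)B.$$

*Step 2: the length of $u$.* Put $h=-M\bar u+(A^Tb-c,-b)$ and $\psi=w-Mr$. Then $\dot h=-Mr$, and each component $\dot u_i$ equals either $0$ or $h_i+\psi_i$. Define
$$\Phi_i=\tfrac12\big(|r_i+h_i|-|r_i-h_i|\big).$$

Where $|r_i|<|h_i|$, we have $\Phi_i=\operatorname{sign}(h_i)r_i$, and so $\dot\Phi_i\ge|\dot u_i|-2|\psi_i|-|r_i|$. Where $|r_i|\ge|h_i|$, we have $|\dot u_i|\le|r_i|+|\psi_i|$. There also $|\Phi_i|=|h_i|$, so $|\dot\Phi_i|=|\dot h_i|$ almost everywhere. In both cases,
$$|\dot u_i|\le\dot\Phi_i+|\dot h_i|+2|\psi_i|+|r_i|.$$
We integrate and sum over $i$. Since $\Phi_i(0)=0$ and $|\Phi_i|\le|r_i|\le2B$, Step 1 completes the proof. ∎

Suppose now that the agent updating $u_i$ uses the outdated value $u_j(t-\tau_{ij}(t))$ in place of $u_j(t)$, where $\tau_{ij}$ is measurable and $0\le\tau_{ij}(t)\le\tau(t)\le t$. The test $x_i=0$ uses the agent's own current state. This includes the link-failure model of [1, Section VI]. Each trajectory of this system is a trajectory of (2) under a disturbance satisfying
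$$\|w(t)\|\le K\max_{s\in[t-\tau(t),t]}\|u(t)-u(s)\|,\qquad K=\sum_{i,j}|M_{ij}|.\tag{15}$$

**Theorem V.2 (Convergence under link failures).** *Let $S\neq\emptyset$. Under either of the following conditions, every trajectory has finite length and converges to a point of $S$.*

1. *Short outages: $\tau(t)\le\bar\tau$ for all $t$, where $C'K\bar\tau<1$.*
2. *Recurrent connectivity: there are times $0=t_0<t_1<\cdots$ such that $\tau(t)\le t-t_{2k}$ on $[t_{2k},t_{2k+1})$ and $\tau(t)=0$ on $[t_{2k+1},t_{2k+2})$. The former intervals have length at most $T_{\rm d}$, the latter have length at least $T_{\rm c}$, and*
$$T_{\rm c}>C'\,T_{\rm d}\,(e^{2KT_{\rm d}}-1).$$

*Proof.* It suffices to find $w_0<\infty$ and $\vartheta<1/C'$ such that
$$\int_0^T\|w\|\le w_0+\vartheta\int_0^T\|\dot u\|\qquad\text{for all }T.\tag{16}$$
Proposition V.1 then shows that $\dot u$ and $w$ are integrable, and Corollary IV.5 gives convergence.

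Under the first condition, (15) and Fubini's theorem give (16) with $w_0=0$ and $\vartheta=K\bar\tau$.

Under the second, fix $k\ge1$ and let $\ell_k$ be the length of $u$ on $[t_{2k-1},t_{2k}]$. Applying (4) to time shifts shows that undisturbed trajectories have nonincreasing speed. The undisturbed continuation of $u$ past $t_{2k}$ therefore has speed at most $\ell_k/T_{\rm c}$. For $t\in[t_{2k},t_{2k+1}]$, put $J(t)=\int_{t_{2k}}^t\|w\|$. By (4) and (15),
$$\|u(t)-u(t_{2k})\|\le\frac{T_{\rm d}\ell_k}{T_{\rm c}}+J(t),\qquad \dot J\le2K\Big(\frac{T_{\rm d}\ell_k}{T_{\rm c}}+J\Big).$$
Gronwall's inequality gives $J\le\vartheta\ell_k$, where $\vartheta=T_{\rm d}(e^{2KT_{\rm d}}-1)/T_{\rm c}$. Summing over $k$ proves (16) with $w_0=\int_0^{t_1}\|w\|$. ∎

**Remark V.3 (Comparison with earlier conditions).** The first condition allows a graph that is disconnected at every instant. By rescaling time, any bound on the outages can be met by slowing all agents by a common factor, which depends only on that bound and on $A$. The lack of robustness reported in [1, Remark VI.3] can thus occur only when outages exceed the threshold. The second condition strengthens [1, Proposition VI.2]. The connected period no longer depends on $b$, $c$, or the initial state, and the whole trajectory converges to a single solution. •

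## VI. Conclusions

We have shown that disturbances with bounded amplitude and bounded running integral move the trajectories of the discontinuous saddle-point dynamics by a bounded amount, with a gain determined by the constraint matrix. The dependence on the amplitude comes from the projection and disappears in the anti-windup version. The same estimate, applied to the adjoint system, gives margins for link failures that hold for every solvable program with that matrix.

The gain produced by our proof is exponential in the dimension, through the weights of Lemma II.2, so these margins may be very conservative. We do not know the optimal growth of the gain, or whether it is polynomial for network matrices.
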